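# WHY DOES ENTROPY–DISTANCE DUALITY HOLD? AN ELEMENTARY PROOF FOR ROBUST ATTENTION SINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The entropy–distance duality of Anonymous (2026) gives the best worst-case attention that a query of bounded norm can direct to a sink token. Its proof applies Sion's minimax theorem twice, then shows separately that the dual problem has a maximizer and that the maximizer is unique. We prove the same theorem, for arbitrary norms and compact convex key sets, by exhibiting the maximizer: it is the distribution of attention among the competing tokens at an optimal query. The verification uses the existence of minima on compact sets, two derivatives in one real variable, and the inequality $\log t\le t-1$. It quotes no minimax, duality, or separation theorem, and it yields the formula, attainment, and uniqueness together. We also give short derivations of the critical query norm, the amplification criterion, and the quantization–context phase diagram.

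## 1 INTRODUCTION

An attention sink is a token that absorbs a large share of a head's attention (Xiao et al., 2024). Anonymous (2026) asks how large a query must be to maintain a sink when every key is uncertain. The answer rests on Theorem 4.1 of that paper, which equates a minimum over queries with a maximum over mixtures of competing tokens. All later results in that paper are deduced from it.

The existing proof writes log-sum-exp as a maximum over mixtures and exchanges that maximum with the minimum over queries. A second exchange and the Hahn–Banach theorem produce the distance term. A Lipschitz estimate then gives attainment, and convexity of the distance term together with strict concavity of entropy gives uniqueness. When the competing keys are single points, the identity is also an instance of generalized maximum-entropy duality, obtained from Fenchel's theorem (Dudík et al., 2007). Both routes delegate the hard inequality to a general theorem. This suggests a question:

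*Can the optimal mixture be written down and checked directly?*

It can. The key observation is that **an optimal query remains optimal when its softmax weights are frozen**. After freezing, there is only one convex set to consider, and a nearest point finishes the argument. We obtain the following.

- **A direct proof of the duality.** Three short steps establish the full theorem. They also identify the optimal mixture and bound the loss from using any other (Section 4 and Appendix C).
- **Short proofs of its consequences.** We recover the critical query norm and the amplification criterion (Section 4), as well as the source's second main theorem (Section 5).

The results being reproved are due to Anonymous (2026), and we keep their numbers. The individual devices in the proof are classical and are credited in Appendix G. Our contribution is to combine them into a self-contained argument for set-valued keys.

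## 2 PROBLEM FORMULATION

This section recalls the model of Anonymous (2026). Keys lie in a finite-dimensional real normed space $V$ with closed unit ball $\mathbb B$. Queries lie in $V^*$, with norm $\|q\|_*:=\max_{x\in\mathbb B}\langle q,x\rangle$. For $R\ge0$, put $\mathcal Q_R:=\{q:\|q\|_*\le R\}$.

**Assumption 2.1 (Attention with uncertain keys).** Fix $\tau>0$, $N\ge1$, and nonempty compact convex sets $A,B_1,\dots,B_N\subset V$. The sink key $a\in A$ and the competing keys $b_i\in B_i$ vary independently. The sink's attention weight is

$$p_s(q;a,b_{1:N}):=\Big(1+\sum_{i=1}^N e^{\langle q,b_i-a\rangle/\tau}\Big)^{-1}.$$

**Definition 2.2 (Sink strength and critical norm).** Let $\underline p_s(q)$ be the minimum of $p_s$ over the admissible keys, and let $P_R^*:=\max_{q\in\mathcal Q_R}\underline p_s(q)$. For $\varepsilon\in(0,1/2)$, set $\lambda_\varepsilon:=(1-\varepsilon)/\varepsilon>1$ and

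$$R_{\rm crit}(\varepsilon):=\inf\{R\ge0:P_R^*\ge1-\varepsilon\},\qquad \inf\varnothing:=+\infty.$$

The next assumption is used only for Section 5.

**Assumption 2.3 (Key errors and added context).** Fix integers $n,m\ge1$, a radius $\rho\ge0$, points $k_s,k_1,\dots,k_n\in V$, and a nonempty compact convex set $C\subset V$. Take $N=n+m$ and $A=k_s+\rho\mathbb B$. Take $B_i=k_i+\rho\mathbb B$ for $i\le n$, and $B_i=C+\rho\mathbb B$ for $i>n$.

## 3 WORST-CASE ATTENTION AT A FIXED QUERY

This section eliminates the keys and introduces the weights that will solve the dual problem. Define

$$h_i(q):=\max_{a\in A,\ b\in B_i}\langle q,b-a\rangle,\qquad F_\tau(q):=\tau\log\sum_{i=1}^N e^{h_i(q)/\tau},\qquad \sigma_i(q):=e^{(h_i(q)-F_\tau(q))/\tau}.$$

Each $h_i$ is convex and continuous, being the maximum of a bounded family of linear functions. The numbers $\sigma_i(q)$ are positive and sum to one.

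**Proposition 3.1 (Worst-case weights).** *For every query $q$,*

$$\underline p_s(q)=\big(1+e^{F_\tau(q)/\tau}\big)^{-1}.$$

*At any worst-case choice of keys, competitor $i$ receives the fraction $\sigma_i(q)$ of the attention that does not go to the sink.*

*Remark 3.2.* Write $\Psi_R:=\min_{q\in\mathcal Q_R}F_\tau(q)$, which exists by compactness. The proposition, proved in Appendix B, gives

$$P_R^*=\big(1+e^{\Psi_R/\tau}\big)^{-1}.\tag{1}$$

## 4 ENTROPY–DISTANCE DUALITY FROM AN OPTIMAL QUERY

This section evaluates $\Psi_R$. For $\pi$ in the probability simplex $\Delta_N$, put

$$B_\pi:=\sum_i\pi_iB_i,\qquad d(\pi):=\operatorname{dist}(A,B_\pi)=\min_{x\in B_\pi-A}\|x\|.$$

Sums and differences of sets are taken elementwise. Write $H(\pi):=-\sum_i\pi_i\log\pi_i$ and $\mathrm{KL}(\pi\|\sigma):=\sum_i\pi_i\log(\pi_i/\sigma_i)$, omitting terms with $\pi_i=0$.

**Theorem 4.1 (Entropy–distance duality).** *Under Assumption 2.1, for every $R\ge0$,*

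$$\Psi_R=\max_{\pi\in\Delta_N}\{\tau H(\pi)-R\,d(\pi)\},\tag{2}$$

*and there is exactly one maximizer. If $q$ is any minimizer of $F_\tau$ on $\mathcal Q_R$, that maximizer is $\sigma:=\sigma(q)$, and*

$$\tau H(\pi)-R\,d(\pi)\le\Psi_R-\tau\,\mathrm{KL}(\pi\|\sigma)\qquad\text{for all }\pi\in\Delta_N.\tag{3}$$

*Remark 4.2.* The first sentence is the source's theorem, and the second is a by-product of our proof. Inequality (3) comes from taking logarithms in the definition of $\sigma$. The work is to show equality at $\pi=\sigma$. One derivative shows that $q$ also minimizes the frozen objective $\sum_i\sigma_ih_i$. A second shows that the minimum of this objective is $-R\,d(\sigma)$. Appendix C contains the proof.

The theorem turns a target attention level into one linear constraint on $R$ for each mixture.

**Corollary 4.3 (Critical query norm).** *With a positive number divided by zero read as $+\infty$,*

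$$R_{\rm crit}(\varepsilon)=\tau\max_{\pi\in\Delta_N}\frac{H(\pi)+\log\lambda_\varepsilon}{d(\pi)},\tag{4}$$

*and the maximum is attained.*

*Remark 4.4.* The condition $\varepsilon<1/2$ serves only to keep the numerator positive. Appendix D contains the proof.

For large $R$, the smallest distance dominates. Let $B:=\operatorname{conv}\bigcup_iB_i$ and $\gamma:=\operatorname{dist}(A,B)$.

**Corollary 4.5 (Amplification).** *For every $R\ge0$,*

$$\frac1{1+Ne^{-R\gamma/\tau}}\le P_R^*\le\frac1{1+e^{-R\gamma/\tau}}.\tag{5}$$

*Hence $P_R^*\to1$ as $R\to\infty$ if and only if $\gamma>0$, which holds if and only if $A\cap B=\varnothing$. In all cases, $-\frac\tau R\log(1-P_R^*)\to\gamma$.*

*Remark 4.6.* Entropy enters here only through $0\le H\le\log N$. Appendix E contains the proof.

## 5 THE QUANTIZATION–CONTEXT PHASE DIAGRAM

This section applies Eq. (4) under Assumption 2.3, where we write the critical norm as $R_{\rm crit}(m,\rho;\varepsilon)$. For $z=(\pi_1,\dots,\pi_n,\alpha)\in\mathcal Z:=\Delta_{n+1}$, define

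$$K_z:=\sum_{i=1}^n\pi_ik_i+\alpha C,\qquad r(z):=\operatorname{dist}(k_s,K_z),\qquad \phi_m(z):=H(z)+\alpha\log m+\log\lambda_\varepsilon.$$

Let $\gamma_0:=\min_{\mathcal Z}r$.

**Theorem 5.1 (Phase diagram).** *Suppose Assumptions 2.1 and 2.3 hold.*

**(i) Critical norm.** *With the same convention for division by zero, and $t_+:=\max\{t,0\}$,*

$$R_{\rm crit}(m,\rho;\varepsilon)=\tau\sup_{z\in\mathcal Z}\frac{\phi_m(z)}{(r(z)-2\rho)_+}.\tag{6}$$

**(ii) Boundary.** *We have $\gamma_0=\operatorname{dist}\big(k_s,\operatorname{conv}(\{k_1,\dots,k_n\}\cup C)\big)$. The critical norm is finite if and only if $2\rho<\gamma_0$.*

**(iii) Asymptotics.** *For fixed $\rho\in[0,\gamma_0/2)$,*

$$\lim_{m\to\infty}\frac{R_{\rm crit}(m,\rho;\varepsilon)}{\tau\log m}=\kappa_\rho:=\max_{z\in\mathcal Z}\frac{\alpha}{r(z)-2\rho}>0.\tag{7}$$

*For fixed $m$, if $\gamma_0>0$,*

$$\lim_{\rho\uparrow\gamma_0/2}\frac{(\gamma_0-2\rho)R_{\rm crit}(m,\rho;\varepsilon)}{\tau}=c_m(\varepsilon):=\max_{z:\ r(z)=\gamma_0}\phi_m(z)>0.\tag{8}$$

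*Remark 5.2.* Added tokens change only the numerator of Eq. (6), and key errors change only the denominator. The proof in Appendix F condenses the source's reduction to $\mathcal Z$ and replaces its subsequence argument for Eq. (8) with a two-sided bound.

## 6 CONCLUSION AND DISCUSSION

### 6.1 Conclusion

The hardest mixture of competitors is the one to which an optimal query attends under worst-case keys. Checking this single candidate proves the entropy–distance duality in full.

### 6.2 Discussion

**Comparison with the source.** The table lists what each proof of Theorem 4.1 uses beyond compactness and Gibbs' inequality, which both share.

| Task | Anonymous (2026), Appendix D | This paper, Appendix C |
|---|---|---|
| Reduce to one mixture | Sion's theorem, concavity of $H$ | One derivative |
| Obtain the distance | Sion's theorem, Hahn–Banach | One nearest point |
| Attainment | Lipschitz estimate for $d$ | The maximizer is explicit |
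| Uniqueness | Convexity of $d$, strict concavity of $H$ | Read off from Eq. (3) |

**Comparison with general duality.** One can shorten the source's argument by maximizing jointly over mixtures and keys, then invoking a single minimax or Fenchel theorem. That route must still verify the convexity hypotheses of the enlarged problem, and it leaves the hard inequality inside the quoted theorem. Appendix C has no enlarged problem and proves that inequality itself.

**Limitations.** Some separation argument is unavoidable, since the case $N=1$ already implies that disjoint compact convex sets can be strictly separated. Step 3 of our proof supplies it. Like the source, we treat a single head with independently varying keys.

## AI USE STATEMENT

The proofs and text of this paper were produced by an AI system.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendices A–F prove every result stated above and use no lemma from the source paper.

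## A PRELIMINARIES

Of the following standard facts, Theorem 4.1 needs only the first.

**Gibbs' inequality.** If $\pi,\sigma\in\Delta_N$ and all $\sigma_i>0$, then $\mathrm{KL}(\pi\|\sigma)\ge0$, with equality exactly when $\pi=\sigma$. Indeed, $\log t\le t-1$, with equality only at $t=1$, so

$$-\mathrm{KL}(\pi\|\sigma)=\sum_{\pi_i>0}\pi_i\log\frac{\sigma_i}{\pi_i}\le\sum_{\pi_i>0}(\sigma_i-\pi_i)\le0.$$

Equality throughout forces every $\pi_i$ to be positive and equal to $\sigma_i$. Taking $\sigma$ uniform gives the upper bound in $0\le H\le\log N$.

**Mixtures of convex sets.** For convex $S$ and $t,t'\ge0$, we have $tS+t'S=(t+t')S$. Collecting the terms of a convex combination according to the set they come from therefore gives

$$\operatorname{conv}\bigcup_iB_i=\bigcup_{\pi\in\Delta_N}B_\pi.\tag{9}$$

This set is compact, as a continuous image of $\Delta_N\times\prod_iB_i$.

**Continuity of minima.** If $f$ is continuous on a product $X\times Y$ of nonempty compact metric spaces, uniform continuity shows that $x\mapsto\min_yf(x,y)$ is continuous. In particular, $d$ and $r$ are continuous.

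## B PROOF OF PROPOSITION 3.1

*Proof.* We always have $\langle q,b_i-a\rangle\le h_i(q)$. Equality holds for all $i$ at once when $a$ minimizes $\langle q,\cdot\rangle$ on $A$ and each $b_i$ maximizes it on $B_i$. Since $p_s$ is strictly decreasing in each of these differences, the worst-case keys are exactly those giving equality for all $i$. Substitution gives the formula for $\underline p_s$. At such keys, the competitors' weights are proportional to $e^{h_i(q)/\tau}$. □

## C PROOF OF THEOREM 4.1

*Proof.* Let $q$ minimize $F_\tau$ on $\mathcal Q_R$, and let $\sigma_i=e^{(h_i(q)-\Psi_R)/\tau}$. For $\pi\in\Delta_N$ and $u\in V^*$, put

$$h_\pi(u):=\sum_i\pi_ih_i(u)=\sum_i\pi_i\max_{b\in B_i}\langle u,b\rangle-\min_{a\in A}\langle u,a\rangle=\max_{x\in B_\pi-A}\langle u,x\rangle.\tag{10}$$

**Step 1: Only $\sigma$ can reach $\Psi_R$.** Average the identities $h_i(q)=\Psi_R+\tau\log\sigma_i$ with weights $\pi_i$ and add $\tau H(\pi)$:

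$$\tau H(\pi)+h_\pi(q)=\Psi_R-\tau\,\mathrm{KL}(\pi\|\sigma).\tag{11}$$

Taking a shortest $x$ in Eq. (10) gives $h_\pi(q)\ge-R\,d(\pi)$, which proves (3). By Gibbs' inequality, $\tau H(\pi)-R\,d(\pi)\le\Psi_R$, and the inequality is strict unless $\pi=\sigma$. By Eq. (11) at $\pi=\sigma$, the whole theorem now follows from

$$h_\sigma(q)\le-R\,d(\sigma).\tag{12}$$

Both sides vanish when $R=0$, so assume $R>0$.

**Step 2: The query $q$ minimizes $h_\sigma$.** Let $u\in\mathcal Q_R$ and $t\in[0,1]$. Minimality of $q$ and convexity of each $h_i$ give

$$1\le\sum_i e^{(h_i(q+t(u-q))-\Psi_R)/\tau}\le\sum_i\sigma_i\,e^{t(h_i(u)-h_i(q))/\tau}.$$

The right side equals $1$ at $t=0$, so its derivative there is nonnegative. That is,

$$h_\sigma(u)\ge h_\sigma(q)\qquad\text{for all }u\in\mathcal Q_R.\tag{13}$$

**Step 3: A nearest point.** Put $\mu:=-h_\sigma(q)/R$, which is nonnegative by (13) at $u=0$. Inequality (12) says that $d(\sigma)\le\mu$. Equivalently, the compact convex set

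$$E:=B_\sigma-A+\mu\mathbb B$$

contains the origin.

Suppose it does not. Fix any inner product on $V$, and let $w\ne0$ minimize $w\cdot w$ over $E$. For $y\in E$, the squared Euclidean length of $w+t(y-w)$ on $[0,1]$ is smallest at $t=0$. Differentiating gives $w\cdot y\ge w\cdot w>0$.

Let $u$ be the positive multiple of the functional $y\mapsto-w\cdot y$ with $\|u\|_*=R$. Then, by Eq. (10),

$$0>\max_{y\in E}\langle u,y\rangle=h_\sigma(u)+\mu R=h_\sigma(u)-h_\sigma(q),$$

which contradicts (13). □

## D PROOF OF COROLLARY 4.3

*Proof.* By Eq. (1), $P_R^*\ge1-\varepsilon$ is equivalent to $\Psi_R\le-\tau\log\lambda_\varepsilon$. By Eq. (2), this is equivalent to

$$R\,d(\pi)\ge\tau\big(H(\pi)+\log\lambda_\varepsilon\big)\qquad\text{for all }\pi\in\Delta_N.$$

The right side is positive. If $d(\pi)=0$ for some $\pi$, no $R$ qualifies, and the ratio in Eq. (4) is $+\infty$ at that $\pi$. Otherwise the ratio is continuous on $\Delta_N$ and attains its maximum. The least qualifying $R$ is $\tau$ times that maximum. □

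## E PROOF OF COROLLARY 4.5

*Proof.* Eq. (9) gives $\gamma=\min_\pi d(\pi)$. Since $0\le H\le\log N$, Eq. (2) yields

$$-R\gamma\le\Psi_R\le\tau\log N-R\gamma.$$

Eq. (1) turns this into (5). Thus $P_R^*\to1$ if $\gamma>0$, while $P_R^*\le1/2$ if $\gamma=0$. The compact sets $A$ and $B$ have positive distance exactly when they are disjoint. Finally,

$$-\frac\tau R\log(1-P_R^*)=-\frac{\Psi_R}R+\frac\tau R\log\big(1+e^{\Psi_R/\tau}\big)\longrightarrow\gamma,$$

because the last logarithm lies between $0$ and $\log(1+N)$. □

## F PROOF OF THEOREM 5.1

*Proof.* Abbreviate $R_{\rm crit}(m,\rho;\varepsilon)$ to $R_{\rm crit}$.

**Step 1: The formula.** The points of $\Delta_{n+m}$ are the vectors $\omega=(\pi,\alpha\xi)$ with $z=(\pi,\alpha)\in\mathcal Z$ and $\xi\in\Delta_m$. Expanding the entropy, and using convexity of $C$ and of $\mathbb B=-\mathbb B$, we get

$$H(\omega)=H(z)+\alpha H(\xi),\qquad B_\omega-A=K_z-k_s+2\rho\mathbb B.$$

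For $t\ge0$, the latter set meets $t\mathbb B$ exactly when $K_z-k_s$ meets $(t+2\rho)\mathbb B$, that is, when $r(z)\le t+2\rho$. Hence $d(\omega)=(r(z)-2\rho)_+$, independently of $\xi$. Since $\max_\xi H(\xi)=\log m$, Eq. (4) becomes Eq. (6).

**Step 2: The boundary.** Applying Eq. (9) to $\{k_1\},\dots,\{k_n\},C$ identifies $\gamma_0$. The numerator in Eq. (6) is positive and bounded, and the smallest denominator is $(\gamma_0-2\rho)_+$. This proves (ii).

**Step 3: Context growth.** Put $\delta:=\gamma_0-2\rho>0$. From $0\le H(z)\le\log(n+1)$ and Eq. (6),

$$\kappa_\rho\log m\le\frac{R_{\rm crit}}\tau\le\kappa_\rho\log m+\frac{\log(n+1)+\log\lambda_\varepsilon}{\delta}.$$

Dividing by $\log m$ gives the limit in Eq. (7). The choice $\alpha=1$ shows that $\kappa_\rho>0$.

**Step 4: Approach to the boundary.** By Eq. (6),

$$\frac{\delta R_{\rm crit}}\tau=\max_{z\in\mathcal Z}\ \phi_m(z)\,\frac{\delta}{\delta+r(z)-\gamma_0}.$$

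The last fraction is at most one, and equals one where $r(z)=\gamma_0$. Fix $c>c_m(\varepsilon)$. On the compact, possibly empty, set $\{\phi_m\ge c\}$ we have $r>\gamma_0$. Hence $r-\gamma_0\ge\eta$ there, for some $\eta>0$ independent of $\rho$. Treating this set and its complement separately gives

$$c_m(\varepsilon)\le\frac{\delta R_{\rm crit}}\tau\le\max\Big\{c,\ \frac\delta\eta\max_{\mathcal Z}\phi_m\Big\}.$$

Let $\delta\downarrow0$ and then $c\downarrow c_m(\varepsilon)$. Since $c_m(\varepsilon)\ge\log\lambda_\varepsilon>0$, this proves Eq. (8). □

## G RELATED WORK

**Robust attention sinks.** The model, the duality, both corollaries, and the phase diagram come from Anonymous (2026). So do the formula in Proposition 3.1, Eqs. (9) and (10), and the outline of the deductions in Appendices D–F. We know of no other proof of Theorem 4.1 for set-valued competing keys.

**Maximum entropy and smoothed margins.** When every $B_i$ is a point, Eq. (2) is the generalized maximum-entropy duality of Dudík et al. (2007) with potential $(R/\tau)\operatorname{dist}(\cdot,A)$. In that case the Gibbs form of the maximizer is known. Entropy-smoothed margins and their softmax dual variables also appear in boosting (Shalev-Shwartz & Singer, 2010; Mitsuboshi et al., 2022) and in the study of implicit bias (Ji & Telgarsky, 2019). These works obtain duality from Fenchel's theorem. Della Pietra et al. (1997) give an elementary proof for linear equality constraints, and Eqs. (3) and (11) are analogues of the Pythagorean identity for relative entropy used there.

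**Variational proofs in convex analysis.** Reading multipliers from the gradient of log-sum-exp is the method by which Borwein & Lewis (2006, Section 2.2), following Hiriart-Urruty, prove Gordan's theorem. Our Step 2 applies it to nonsmooth support functions by using convexity before differentiating. The same order of operations occurs in the minimax proof of Nikaidô (1959), as simplified by Calder (2025), where the function minimized is an integrated quadratic penalty. Here $F_\tau$ itself plays that role, so no auxiliary function is needed. Step 3 is the classical nearest-point proof of separation (Boyd & Vandenberghe, 2004, Section 2.5), applied to a set thickened by a norm ball. It establishes the instance of minimum-norm duality (Luenberger, 1969) that the theorem requires.
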